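# How Much Compression Is Really Free? A Sharp Threshold and a Repair for Decentralized Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev, Koloskova, Jaggi, Richtárik and Stich (2021) proposed a decentralized primal-dual method that quantizes the message on each edge independently. Their main theorem states that, on a network with degree parameter $\Delta$, any unbiased quantizer of variance $\omega\lesssim\Delta$ can be used without slowing the method down. We show that the true worst-case threshold of their gradient-based method is $\omega\asymp\Delta^{2/3}$. Below it, the stated rate holds on every network. Above it, we construct networks, objectives and quantizers on which the error grows exponentially at the prescribed stepsizes. The cause is that the effective resistances of a graph can concentrate at a few hubs.

We then remove the obstruction by dividing each local iterate by a constant computed from these resistances. The corrected method sends the same number of messages and tolerates the full range $\omega\lesssim\Delta$. Its rate improves on the originally stated one, by a factor that can be proportional to the number of nodes.

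## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth and strongly convex function $f_i$ is known only to node $i$ of a network. Neighbors exchange messages that pass through an unbiased quantizer with relative variance $\omega$. A larger $\omega$ permits shorter messages, but usually costs more iterations.

Kovalev et al. (2021) observed that this cost may be avoidable. If a node draws a fresh quantization for each neighbor, the errors partly cancel. For their gradient-based method, called Option B, they state the iteration complexity

$$\tilde{\mathcal O}\big(\omega+\kappa(\rho+\omega\rho_\infty)\big).\tag{2}$$

Here $\kappa$ and $\rho$ are the condition numbers of the objective and of the graph Laplacian, and $\rho_\infty$ is the largest edge weight divided by the smallest positive Laplacian eigenvalue. On an unweighted graph, $\Delta:=\rho/\rho_\infty$ is the maximum degree up to a factor of two. By (2), every $\omega\le\min\{\Delta,\kappa\rho\}$ would be free.

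This has a curious consequence: one node of large degree raises the admissible compression for the whole network. Yet that node also injects its own error into every one of its edges. *Do hubs really buy as much compression as their degree suggests?* Our results are as follows.

**(a)** They do not. The variance bound behind (2) fails on irregular graphs, and so does (2) itself. Once $\omega\gtrsim\Delta^{2/3}$, the error of Option B can grow exponentially for arbitrarily many iterations (Theorem 3).

**(b)** The correct complexity of Option B is

$$\tilde{\mathcal O}\big(\omega+\kappa(\rho+\omega\,\rho^{1/3}\rho_\infty^{2/3})\big).\tag{3}$$

We prove (3) on every weighted network (Theorem 2) and show that it is attained (Corollary 4). The upper and lower bounds on the critical stepsize agree up to absolute constants.

**(c)** A one-line correction, Option B$^+$, has complexity

$$\tilde{\mathcal O}\big(\omega+\rho+\omega\rho_\infty+\kappa(\bar\rho+\omega\bar\rho_\infty)\big)\tag{4}$$

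on every network and for every unbiased quantizer (Theorem 5). The parameters $\bar\rho\le\rho$ and $\bar\rho_\infty\le\rho_\infty$ are averages over the nodes. Thus (4) is never worse than (2), and it can be smaller by a factor of order $n$.

## 2 Related Work

Table 1 compares non-accelerated methods under the assumptions of this paper. Without compression, acceleration gives the optimal $\tilde{\mathcal O}(\sqrt{\kappa\rho})$ rounds (Scaman et al., 2017). We do not study acceleration here.

*Table 1: Iterations to reach accuracy $\epsilon$, omitting logarithms. The last column evaluates each bound for $\omega\ge1$.*

| Method | General bound | Star graph |
|---|---|---|
| LEAD (Liu et al., 2021) | $(1+\omega)(\kappa+\rho)+\omega\kappa\rho$ | $\omega\kappa n$ |
| Option B as originally stated (false in general) | (2) | $\kappa(n+\omega)$ |
| Option B, **this paper** (tight in the worst case) | (3) | $\kappa(n+\omega n^{1/3})$ |
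| Option B$^+$, **this paper** | (4) | $n+\kappa\omega$ |

**Quantization.** Compressing the difference to a learned reference point is the idea behind DIANA (Mishchenko et al., 2019) and Choco-Gossip (Koloskova et al., 2019). Kovalev et al. (2021) and Liu et al. (2021) used it to obtain linear rates for (1). Later work treats composite objectives (Li et al., 2021), as well as biased compressors and non-convex objectives (Islamov et al., 2024; Alghunaim and Yuan, 2026). He et al. (2023) quantify the benefit of independent quantizers when there is a server. We know of no earlier counterexample to (2).

**Effective Resistances.** Resistances have been used to choose gossip weights (Can et al., 2019) and to analyze accelerated randomized gossip (Even et al., 2021). On unweighted graphs, the node load defined below is an affine function of the resistance curvature of Devriendt and Lambiotte (2022). Its average is controlled by the theorem of Foster (1949).

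**Proof Techniques.** Lemma 8 and the form of the Lyapunov function in Theorem 5 are adapted from Kovalev et al. (2021). Nedić et al. (2017) used small-gain arguments in decentralized optimization. Scaman et al. (2017) note that adding quadratics with zero sum can equalize strong convexity across nodes. We use the same device in the opposite direction, to concentrate strong convexity at hubs.

## 3 Setup

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. Matrices of size $n\times n$ act on the node index of $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$. We put $\|u\|^2=\sum_i|u_i|^2$ and $\|u\|_M^2=\langle u,Mu\rangle$. Numbered results of Kovalev et al. (2021) refer to the arXiv version.

### 3.1 Regularity Assumptions

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu$.

We use $x^\star$ both for the solution of (1) and for its $n$ stacked copies.

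### 3.2 Optimization over Networks

The network is connected and undirected, with $n\ge2$ nodes, neighborhoods $\mathcal N_i$ and positive edge weights $w_{ij}$. The largest weight is $w_{\max}$. The weighted Laplacian $W$ has largest eigenvalue $\lambda_{\max}$ and smallest positive eigenvalue $\lambda$. We set

$$\rho=\frac{\lambda_{\max}}{\lambda},\qquad \rho_\infty=\frac{w_{\max}}{\lambda},\qquad \Delta=\frac{\lambda_{\max}}{w_{\max}}\ge1 .$$

The effective resistance between $i$ and $j$ is $R_{ij}=W^\dagger_{ii}+W^\dagger_{jj}-2W^\dagger_{ij}$. We define the *load* of node $i$ and two averaged parameters:

$$t_i=\sum_{j\in\mathcal N_i}w_{ij}^2R_{ij},\qquad \bar\rho=\frac1{n\lambda}\sum_iW_{ii},\qquad \bar\rho_\infty=\frac1{2n\lambda}\sum_it_i .$$

Lemma 7 gives $\bar\rho\le\rho$ and $\bar\rho_\infty\le\rho_\infty$.

### 3.3 Unbiased Quantization

**Assumption 2.** For all $v\in\mathbb R^d$, the quantizer satisfies $\mathbb E\,\mathcal Q(v)=v$ and $\mathbb E|\mathcal Q(v)-v|^2\le\omega|v|^2$. Different calls use independent randomness.

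## 4 Algorithm

Throughout we use the stepsizes $\eta=1/L$ and $\alpha=1/(1+\omega)$ of Kovalev et al. (2021).

> **Algorithm 1.** Choose $\theta>0$ and $x^0,h^0,z^0$ with $\sum_iz_i^0=0$. In iteration $k=0,1,\dots$, node $i$ performs the following steps.
>
> 1. Primal step:
>    - **Option B:** $x_i^{k+1}=x_i^k-\eta(\nabla f_i(x_i^k)-z_i^k)$.
>    - **Option B$^+$:** $x_i^{k+1}=\big[x_i^k-\eta(\nabla f_i(x_i^k)-z_i^k)\big]\big/(1+\eta c_i)$.
> 2. For each $j\in\mathcal N_i$: $\;q_{ij}^k=h_i^k+\mathcal Q(x_i^{k+1}-h_i^k)$.
> 3. $h_i^{k+1}=h_i^k+\alpha\,\mathcal Q(x_i^{k+1}-h_i^k)$.
> 4. $z_i^{k+1}=z_i^k-\theta\sum_{j\in\mathcal N_i}w_{ij}(q_{ij}^k-q_{ji}^k)$.

**Option B** is the method of Kovalev et al. (2021). Their Theorem 14 prescribes

$$\theta=\frac{\mu}{2\lambda_{\max}+24\,\omega w_{\max}}.\tag{5}$$

**Option B$^+$** uses the parameters

$$\ell_i=2W_{ii}+6\omega t_i,\qquad \bar\ell=\frac1n\sum_i\ell_i,\qquad \theta=\frac{\mu}{4\bar\ell},\qquad c_i=\theta\ell_i-\frac\mu4 .\tag{6}$$

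The division amounts to adding $\frac{c_i}2|x|^2$ to $f_i$ and treating this term implicitly. Since $\sum_ic_i=0$, problem (1) is unchanged. Every node gives up a quarter of its strong convexity, and the total is redistributed in proportion to $\ell_i$.

**Implementation Details.** Both options transmit only the outputs of $\mathcal Q$. The resistances depend only on the network and are computed once. Option B$^+$ then stores one additional scalar per node.

## 5 Convergence Analysis

All proofs are in the appendix. We first locate the gap in the original analysis.

**Remark 1.** Let $\sigma_i^2$ be the variance of one message of node $i$. By Lemma 6, the variance of $z^{k+1}$ in the $W^\dagger$-norm equals $\theta^2\sum_it_i\sigma_i^2$. The proof of Lemma 10 of Kovalev et al. (2021) bounds it by $2\theta^2w_{\max}\sum_i\sigma_i^2$. It does so by symmetrizing a sum whose coefficients $W^\dagger_{ii}-W^\dagger_{ij}$ are not symmetric.

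The *average* load is at most $2w_{\max}$, so their bound is right when all loads are equal, as on the ring. But the center of an unweighted star has load $n-1$, and their lemma fails there for $n\ge6$.

A failed lemma need not invalidate a theorem. The next two results determine how much survives.

**Theorem 2 (Option B, convergence).** *There are absolute constants $c,C_0>0$ such that the following holds. Let Assumptions 1–2 hold with $\omega\ge1$, and let*

$$\theta\le\frac{c\,\mu}{\lambda_{\max}+\omega w_{\max}\Delta^{1/3}},\qquad r=\min\Big\{\frac\alpha2,\frac{\theta\lambda}{4L}\Big\}.$$

*Then Option B satisfies*

$$\mathbb E\|x^k-x^\star\|^2\le C_0\,\Delta^2r^{-2}(1-r)^kD_0,$$

*where $D_0=\|x^0-x^\star\|^2+\|h^0-x^\star\|^2+L^{-2}\sum_i|z_i^0-\nabla f_i(x^\star)|^2$.*

The largest allowed $\theta$ gives (3). A quantizer with $\omega<1$ can be treated as one with $\omega=1$.

**Theorem 3 (Option B, exponential growth).** *There is an absolute constant $C$ such that, for every integer $s\ge C$, some unweighted graph $G_s$ with $n=6s^3+s$ and $3s^3\le\Delta\le8s^3$ has the following property. Let $\mu>0$ and*

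$$\omega\ge C\Delta^{2/3},\qquad \theta\ge\frac{C\mu}{\omega\Delta^{1/3}},\qquad L=\omega\max\{\mu,\theta\Delta\}.$$

*For every integer $K\ge\omega$ there are functions and a quantizer on $\mathbb R^{2K+1}$ satisfying Assumptions 1–2, and an initialization with $D_0\le n$, for which Option B satisfies*

$$\mathbb E\|x^k-x^\star\|^2\ge2^{k/\omega}\qquad\text{for all }\ \omega\le k\le K .$$

*Moreover, with probability at least $1-Ke^{-\sqrt s/C}$, we have $\|x^k-x^\star\|\ge2^{k/\omega}$ for all these $k$.*

Theorem 3 applies to the stepsize (5) whenever $\omega\ge4C\Delta^{2/3}$ and $\Delta^{1/3}\ge48C$. For $\omega=\Delta$ and large $s$, it also applies to any fixed multiple of (5). Hence Theorem 14 of Kovalev et al. (2021), and the Option B case of their Theorem 5, cannot be saved by changing constants. Tuning $\theta$ within the range of their analysis does not help either.

**Corollary 4.** *On $G_s$, let $\kappa=\omega\ge C\Delta^{2/3}$. For every $\theta\le\mu/\lambda_{\max}$, the worst-case number of iterations of Option B, over all dimensions, functions and quantizers, is $\Omega(\kappa\omega\rho^{1/3}\rho_\infty^{2/3}\log\frac1\epsilon)$.*

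The corrected method has no such limitation.

**Theorem 5 (Option B$^+$).** *Let Assumptions 1–2 hold and choose the parameters (6). Put $z_i^\star=\nabla f_i(x^\star)+c_ix^\star$ and*

$$\Phi^k=\|z^k-z^\star\|_{W^\dagger}^2+\theta\Big(L-\frac\mu4\Big)\|x^k-x^\star\|^2+\frac{4\theta^2\omega}{\alpha}\sum_it_i|h_i^k-x^\star|^2 .$$

*Then*

$$\mathbb E\,\Phi^{k+1}\le\Big(1-\frac1{\max\{2(1+\omega),P\}}\Big)\mathbb E\,\Phi^k,\qquad P=8\kappa(\bar\rho+6\omega\bar\rho_\infty)+2\rho+42\,\omega\rho_\infty .$$

**Compression for free.** Option B keeps the uncompressed complexity $\tilde{\mathcal O}(\kappa\rho)$ for $\omega\le\min\{\Delta^{2/3},\kappa\rho\}$. By Corollary 4, the exponent $2/3$ cannot be raised, and at $\omega=\Delta$ the method can lose a factor of order $n^{1/3}$.

Option B$^+$ stays within $\tilde{\mathcal O}(\kappa\rho)$ for all $\omega\le\min\{\Delta,\kappa\rho\}$. On a star with $\kappa\ge n$ and $1\le\omega\le n$, its bound is smaller than (2) by a factor of order $n/\omega$.

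**Where the exponent comes from.** The following heuristic guides both proofs. Take an unweighted graph and put $\chi\approx\theta\omega/\mu$. The references $h_i$ follow slow motion, so only Laplacian modes with eigenvalue above $1/\chi$ produce much quantization noise.

A hub with $\Delta$ neighbors of degree $1/\chi$ excites the lowest of these modes with gain $\chi^2\Delta$. If such a mode moves a dense part of the network, that part emits high-frequency noise. This noise can return to the hubs by resonance, with gain $\chi$. The loop is stable when $\chi^3\Delta\lesssim1$. For $\theta\approx\mu/\Delta$, this means $\omega\lesssim\Delta^{2/3}$.

**Scope.** The quantizer in Theorem 3 is adversarial, the constant $C$ is large, and the dimension grows with the horizon. The theorem concerns the guarantee for arbitrary unbiased quantizers and does not conflict with the experiments of Kovalev et al. (2021). We do not determine the threshold for specific quantizers such as random sparsification, or for other values of $\eta$ and $\alpha$. We also leave open whether (2) holds for their dual-gradient variant, Option A.

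## A Convergence Proofs

Let $e^k=x^{k+1}-h^k$ be the quantizer inputs and $\xi_{ij}^k=q_{ij}^k-x_i^{k+1}$ the message errors. The dual step reads

$$z^{k+1}=z^k-\theta Wx^{k+1}-\theta N^k,\qquad N_i^k=\sum_{j\in\mathcal N_i}w_{ij}(\xi_{ij}^k-\xi_{ji}^k).$$

In particular, $\sum_iz_i^k=0$ for all $k$. We write $\mathbb E_k$ for expectation conditional on the first $k$ iterations. For $M\succeq0$, let $R^M_{ij}=M_{ii}+M_{jj}-2M_{ij}$ and $t_i^M=\sum_{j\in\mathcal N_i}w_{ij}^2R_{ij}^M$.

**Lemma 6 (Variance).** *We have*

$$\mathbb E_k\|N^k\|_M^2=\sum_i\sum_{j\in\mathcal N_i}w_{ij}^2R^M_{ij}\,\mathbb E_k|\xi_{ij}^k|^2\le\omega\sum_it_i^M|e_i^k|^2 .$$

*Proof.* The error $\xi_{ij}^k$ contributes $w_{ij}\xi_{ij}^k$ at node $i$ and its negative at node $j$. This vector has squared $M$-norm $w_{ij}^2R_{ij}^M|\xi_{ij}^k|^2$. The errors are conditionally independent and centered. ∎

**Lemma 7 (Loads).** *We have $t_i\le W_{ii}\le\lambda_{\max}$ and $\sum_it_i\le2nw_{\max}$. If $R_{ij}^M\le\min\{R_{ij},2/\tau\}$ on all edges, then for every $u$,*

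$$\sum_it_i^M|u_i|^2\le w_{\max}\Big(3\|u\|^2+\frac4\tau\|u\|_W^2\Big).\tag{7}$$

*Proof.* For a nonempty node set $U$, let $W_U\preceq W$ be the Laplacian of the edges inside $U$. Then

$$\sum_{\text{edges }\{i,j\}\subseteq U}w_{ij}R_{ij}=\operatorname{tr}(W^{\dagger/2}W_UW^{\dagger/2})\le\operatorname{rank}W_U\le|U|-1 .$$

Taking $U$ to be one edge, or all nodes, gives the first claims. Integrating over the level sets $U=\{i:|u_i|^2>a\}$ gives

$$\sum_{\text{edges }\{i,j\}}w_{ij}R_{ij}\min\{|u_i|^2,|u_j|^2\}\le\|u\|^2 .$$

The left side of (7) equals $\sum_{\{i,j\}}w_{ij}^2R^M_{ij}(|u_i|^2+|u_j|^2)$, and

$$|u_i|^2+|u_j|^2\le3\min\{|u_i|^2,|u_j|^2\}+2|u_i-u_j|^2 .$$

Bound $R_{ij}^M$ by $R_{ij}$ in the first term and by $2/\tau$ in the second. ∎

### A.1 Option B: Convergence

Translate so that $x^\star=0$, and put

$$\beta=\eta\theta,\quad A=\beta W,\quad y_i=\eta(z_i-\nabla f_i(0)),\quad F(x)=\eta\sum_i\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big).$$

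The function $F$ is $1$-smooth and $1/\kappa$-strongly convex, with minimum $F(0)=0$. Hence $x\mapsto x-\nabla F(x)$ is $(1-1/\kappa)$-Lipschitz. We take $c\le1/2$, so that

$$A\preceq\frac1{2\kappa}I,\qquad 4r\le\beta\lambda,\qquad r\le\frac1{8\kappa},\qquad 2r\le\alpha\le\frac12 .$$

Option B is the case $\zeta^k=-\beta N^k$ of the system

$$x^{k+1}=x^k-\nabla F(x^k)+y^k,\qquad y^{k+1}=y^k-Ax^{k+1}+\zeta^k .\tag{8}$$

In the next two lemmas, $\zeta$ is any square-integrable martingale difference sequence that vanishes after a fixed time. Both $y^0$ and each $\zeta^k$ sum to zero over the nodes. For a scalar process $\phi$, define

$$S\phi=\sum_{k\ge0}(1-r)^{-k}\,\mathbb E\phi^k .$$

The shifted process $(\phi^{k+1})_k$ has weighted sum $(1-r)(S\phi-\mathbb E\phi^0)$.

**Lemma 8 (Comparison).** *Let $(\delta x,\delta y)$ be the difference of two solutions of (8), adapted to the same filtration, whose inputs differ by $\delta\zeta$. Let $\Psi^k=\|\delta y^k\|_{A^\dagger}^2+(1-\frac1{2\kappa})\|\delta x^k\|^2$. Then $S\Psi<\infty$ and*

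$$S\|\delta x\|^2\le4\kappa\big(\Psi^0+S\|\delta\zeta\|_{A^\dagger}^2\big).$$

*Proof.* The two steps of (8) give

$$\|\delta x^{k+1}-\delta y^k\|^2\le(1-\tfrac1\kappa)\|\delta x^k\|^2,$$

$$\mathbb E_k\|\delta y^{k+1}\|_{A^\dagger}^2=\|\delta y^k\|_{A^\dagger}^2-2\langle\delta y^k,\delta x^{k+1}\rangle+\|\delta x^{k+1}\|_A^2+\mathbb E_k\|\delta\zeta^k\|_{A^\dagger}^2 .$$

Adding them cancels the inner product. Using $A\preceq I/(2\kappa)$, $\|\delta y\|^2\ge4r\|\delta y\|^2_{A^\dagger}$ and $2r\le1/(4\kappa)$, we get

$$\mathbb E_k\Psi^{k+1}\le(1-2r)\Psi^k-\tfrac1{4\kappa}\|\delta x^k\|^2+\mathbb E_k\|\delta\zeta^k\|_{A^\dagger}^2 .$$

Thus $S\Psi$ is finite, and applying $S$ proves the claim. ∎

Comparison with the zero solution shows that all weighted sums below are finite.

The quantizer sees only a filtered version of the iterates. Define the linear map $\mathcal H$ by

$$(\mathcal Hx)^k=x^{k+1}-\bar h^k,\qquad \bar h^0=0,\qquad \bar h^{k+1}=(1-\alpha)\bar h^k+\alpha x^{k+1}.$$

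Since $\sqrt{1-r}-(1-\alpha)\ge\alpha/2$, Minkowski's inequality gives $S\|\bar h\|_M^2\le4S\|x\|_M^2$. Therefore

$$S\|\mathcal Hx\|_M^2\le9\,S\|x\|_M^2\qquad\text{for all }M\succeq0.\tag{9}$$

**Lemma 9 (Energy).** *If $x^0=y^0=0$, then*

$$S\|x\|_A^2\le16\kappa\,S\|\zeta\|^2,\qquad S\|\mathcal Hx\|^2\le\frac{120\kappa^2}{\alpha}S\|\zeta\|^2 .$$

*Proof.* Let $v^k=x^{k+1}-x^k=y^k-\nabla F(x^k)$, so $v^0=0$. From (8),

$$v^{k+1}+Ax^{k+1}=v^k-\big(\nabla F(x^{k+1})-\nabla F(x^k)\big)+\zeta^k .$$

The right side has mean square at most $(1-\frac1\kappa)\mathbb E\|v^k\|^2+\mathbb E\|\zeta^k\|^2$. The squared norm of the left side is at least

$$\|v^{k+1}\|^2+2\langle v^{k+1},Ax^{k+1}\rangle\ge(1-\tfrac1{2\kappa})\|v^{k+1}\|^2+\|x^{k+2}\|_A^2-\|x^{k+1}\|_A^2 .$$

Applying $S$ yields

$$(\tfrac1{2\kappa}-r)S\|v\|^2\le rS\|x\|_A^2+S\|\zeta\|^2 .\tag{10}$$

For $a\in\{0,\alpha\}$, let $\bar h$ be the average defined above with $a$ in place of $\alpha$. Put

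$$\bar e^k=x^{k+1}-\bar h^k,\qquad u^k=x^k-\bar h^k,\qquad U^k=F(\bar h^k)-F(x^k)+\langle y^k,u^k\rangle .$$

Then $u^{k+1}=(1-a)\bar e^k$ and $\bar e^k=u^k+v^k$. Strong convexity and convexity give, respectively,

$$F(\bar h^{k+1})-F(x^{k+1})\le(1-a)\Big(F(\bar h^k)-F(x^{k+1})-\frac a{2\kappa}\|\bar e^k\|^2\Big),$$

$$F(x^k)-F(x^{k+1})+\langle y^k,v^k\rangle\le\|v^k\|^2 .$$

Consequently,

$$\mathbb E_kU^{k+1}\le(1-a)\Big(U^k+\|v^k\|^2-\langle Ax^{k+1},\bar e^k\rangle-\frac a{2\kappa}\|\bar e^k\|^2\Big).\tag{11}$$

*The case $a=0$.* Here $\bar h=0$. Since $y$ sums to zero, $\langle y,x\rangle\le\frac14\|y\|^2+\|x\|_A^2/(4r)$. Also $\|y\|^2\le2\|v\|^2+4F(x)$. Hence $U\le\frac12\|v\|^2+\|x\|_A^2/(4r)$, and (11) gives

$$(1-r)S\|x\|_A^2\le rSU+S\|v\|^2\le\tfrac14S\|x\|_A^2+(1+\tfrac r2)S\|v\|^2 .$$

Thus $S\|x\|_A^2\le2S\|v\|^2$. By (10), $S\|v\|^2\le8\kappa S\|\zeta\|^2$. This proves the first claim.

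*The case $a=\alpha$.* Now $\bar e=\mathcal Hx$, and (11) gives

$$\frac\alpha{2\kappa}S\|\bar e\|^2\le S\|v\|^2-S\langle Ax^{k+1},\bar e^k\rangle-\frac{\alpha-r}{1-\alpha}SU .$$

By Cauchy–Schwarz and (9), the middle term is at most $3S\|x\|_A^2\le6S\|v\|^2$. By convexity,

$$U\ge\langle v,u\rangle=\tfrac12\big(\|\bar e\|^2-\|u\|^2-\|v\|^2\big).$$

Moreover, $S\|\bar e\|^2=\frac{1-r}{(1-\alpha)^2}S\|u\|^2\ge S\|u\|^2$, so $SU\ge-\frac12S\|v\|^2$. As $0\le\frac{\alpha-r}{1-\alpha}\le1$, we obtain

$$\frac\alpha{2\kappa}S\|\bar e\|^2\le\tfrac{15}2S\|v\|^2\le60\kappa\,S\|\zeta\|^2 .\qquad∎$$

**Proof of Theorem 2.** In this proof, $\lesssim$ hides absolute constants. Put

$$\tau=\frac\alpha{\kappa\beta},\qquad \chi=\frac{w_{\max}}\tau\le2c\,\Delta^{-1/3},\qquad \mathcal I=\frac{D_0}{r^2}.$$

Note that $\kappa\beta\omega w_{\max}\le\chi$. Let $\Pi$ be the spectral projector of $W$ onto eigenvalues at most $\tau$.

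Fix $K$. Let $\zeta^k=-\beta N^k$ be the noise of the actual run for $k\le K$, and zero afterwards. Consider three solutions of (8):

- $x$ has the actual initialization and input $\zeta$. It agrees with the actual run through time $K+1$.
- $x'$ starts from zero and has input $\zeta$.
- $x''$ starts from zero and has input $\Pi\zeta$.

We bound $\mathcal A=S\|\mathcal Hx'\|^2$ and $\mathcal B=S\|\mathcal Hx'\|_W^2/w_{\max}$ in terms of each other.

*Step 1: the quantizer inputs.* For $k\le K$ we have $e^k=(\mathcal Hx')^k+p^k-m^k$, where

$$p^k=(\mathcal H(x-x'))^k-(1-\alpha)^kh^0$$

and $m^k$ is the accumulated noise of the $h$-updates. Lemma 8 and (9) give $S\|p\|^2\lesssim\mathcal I$. The noise satisfies $m^0=0$ and

$$\mathbb E|m_i^{k+1}|^2\le(1-\alpha)^2\,\mathbb E|m_i^k|^2+\alpha(1-\alpha)\,\mathbb E|e_i^k|^2 .$$

Write $S_K$ for the weighted sum restricted to $k\le K$. Since $r\le\alpha/2$, the last display implies $S_K|m_i|^2\le\frac23S_K|e_i|^2$. By Minkowski's inequality, for every node $i$,

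$$S_K|e_i|^2\lesssim S|(\mathcal Hx')_i|^2+S|p_i|^2 .\tag{12}$$

*Step 2: bounding $\mathcal B$.* For $M=I$ we have $t_i^M\le2w_{\max}^2\Delta$. By (9), Lemma 9, Lemma 6 and (12),

$$\mathcal B\lesssim\frac{\kappa}{\beta w_{\max}}S\|\zeta\|^2\lesssim\chi\Delta(\mathcal A+\mathcal I).\tag{13}$$

*Step 3: bounding $\mathcal A$.* Let $M=W^\dagger(I-\Pi)+\Pi/\tau$. Apply Lemma 8 and (9) to $x'-x''$, and apply Lemma 9 to $x''$. This gives

$$\mathcal A\lesssim\frac\kappa\beta S\|(I-\Pi)\zeta\|_{W^\dagger}^2+\frac{\kappa^2}\alpha S\|\Pi\zeta\|^2=\frac\kappa\beta S\|\zeta\|_M^2 .$$

This $M$ satisfies the hypothesis of (7). Use Lemma 6 and (12). Then apply (7) to $\mathcal Hx'$, and the bound $t_i^M\le w_{\max}\Delta$ to $p$. We obtain

$$\mathcal A\lesssim\chi(\mathcal A+\chi\mathcal B)+\chi\Delta\mathcal I .\tag{14}$$

*Step 4: closing the loop.* Substituting (13) in (14) gives $\mathcal A\lesssim(\chi+\chi^3\Delta)\mathcal A+\Delta\mathcal I$. We have $\chi+\chi^3\Delta\le2c+8c^3$. For small enough $c$ it follows that $\mathcal A\lesssim\Delta\mathcal I$.

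Finally, compare $x$ with the zero solution. Lemmas 6–8 and (12) give

$$S\|x\|^2\lesssim\mathcal I+\chi\Delta(\mathcal A+\mathcal I)\lesssim\Delta^2\mathcal I .$$

The term $k=K$ of this sum is the claim. ∎

### A.2 Option B: Exponential Growth

The construction runs in stages, and each stage excites a fresh pair of coordinates. The quantizer adds a small steady bias, which it compensates by rare large jumps. The objectives are steep outside a ball, which suppresses the effect of the jumps. The bias remains and drives the senders of the next stage.

**The graph.** Let $m=s^3$. Arrange five independent sets $V_1,\dots,V_5$ in a cycle, and join consecutive sets completely. The last two rows of the table give each class a radius and a role, which are used below.

| Class | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ |
|---|---|---|---|---|---|
| Size $n_q$ | $s$ | $m$ | $s$ | $3m-s$ | $2m$ |
| Degree $d_q$ | $3m$ | $2s$ | $4m-s$ | $2m+s$ | $3m$ |
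| Even stage $\ell$ | $0$, sender | $2\sigma_\ell$, receiver | $\infty$ | $\infty$, target | $\infty$ |
| Odd stage $\ell$ | $\infty$, target | $0$ | $0$ | $0$, sender | $2\sigma_\ell$, receiver |

The degrees imply $3m\le\Delta\le8m$.

**Scales.** Let $\beta=\theta/L$ and $\gamma=1-1/\kappa$. The hypotheses of Theorem 3 give

$$\kappa\ge\omega,\qquad \beta m\omega\le1,\qquad \beta s\omega^2\ge C/2 .$$

We first fix a small absolute constant $\delta>0$ and then take $C$ large. Constants in $O(\cdot)$ are independent of $\delta$. Terms $o(1)$ tend to zero as $C\to\infty$ with $\delta$ fixed, uniformly in all other parameters.

Put $T=\lfloor\sqrt{\delta/(\beta s)}\rfloor$ and $\Gamma=T\sqrt{\beta m}$. Then $T\to\infty$ and

$$\beta sT^2=(1-o(1))\delta,\qquad \Gamma^2=(1-o(1))\delta s^2\to\infty,\qquad \frac T\omega,\ \ \beta mT,\ \ \beta sT\Gamma=o(1).\tag{15}$$

For a complex sequence $(\phi^t)_{t=1}^{2T}$, let $\mathrm{TV}(\phi)=\sum_t|\phi^t-\phi^{t-1}|$, with $\phi^0=0$. Estimates of sequences are in the supremum norm unless marked otherwise. Let $x=\mathcal G_b\phi$ denote the solution of

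$$x^{t+1}-(1+\gamma-b)x^t+\gamma x^{t-1}=\phi^t,\qquad x^0=x^1=0 .$$

Thus $x^t=\sum_{l<t}g_b(t-l)\phi^l$ for a kernel $g_b$. The definition gives the resolvent identity

$$\mathcal G_b-\mathcal G_{b'}=(b'-b)\,\mathcal G_b\mathcal G_{b'}.\tag{16}$$

**Lemma 10 (Oscillator).** *For $t\le2T$ we have $g_0(t)=\sum_{j=0}^{t-1}\gamma^j=(1-o(1))t$. In particular, $\|\beta s\,\mathcal G_0\phi\|_\infty\le2\delta\|\phi\|_\infty$. For $b\in[3\beta m,5\beta m]$, there is a frequency $\nu=(1+o(1))\sqrt b$ such that*

1. $\mathcal G_b\phi=O(T/\Gamma)\|\phi\|_1=O(T^2/\Gamma)\|\phi\|_\infty$;
2. $b\,\mathcal G_b\phi=O(\mathrm{TV}(\phi))$;
3. *if $\phi^t=e^{\mathrm i\nu t}\varphi^t$, then* $(\mathcal G_b\phi)^t=\dfrac{e^{\mathrm i\nu t}}{2\mathrm i\nu}\Big(\sum_{l<t}\varphi^l+o(T)\,\mathrm{TV}(\varphi)\Big)$.

*Proof.* The formula for $g_0$ follows from the recursion, and $\gamma^{2T}=1-o(1)$.

Define $\nu$ by $2\sqrt\gamma(1-\cos\nu)=b-(1-\sqrt\gamma)^2$. Here $b=o(1)$ and $(1-\sqrt\gamma)^2\le T^{-2}=o(b)$. So $\nu$ is real and $\nu=(1+o(1))\sqrt b$. Solving the recursion gives

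$$g_b(t)=\gamma^{(t-1)/2}\,\frac{\sin\nu t}{\sin\nu}.$$

This proves (1). Summing a geometric series shows that the partial sums of $g_b$ are $O(\nu^{-2})$, and (2) follows by summation by parts.

For (3), replace the factor $\gamma^{(t-l-1)/2}\nu/\sin\nu=1+o(1)$ by $1$, and write

$$2\mathrm i\sin(\nu(t-l))\,e^{\mathrm i\nu l}=e^{\mathrm i\nu t}-e^{-\mathrm i\nu t}e^{2\mathrm i\nu l}.$$

Summation by parts gives $\sum_{l<t}e^{2\mathrm i\nu l}\varphi^l=O(\mathrm{TV}(\varphi)/\nu)$, and $1/\nu=o(T)$. ∎

From now on, $\nu$ is the frequency for $b=3\beta m$.

**The instance.** Stage $\ell$ consists of the iterations $k=\ell T+t-1$ with $1\le t\le T$. Let $n_*$ be the size of its sender class. Starting from $\varrho_0=1/2$, define

$$p_\ell=\frac\delta{n_*T},\qquad a_\ell=\sqrt{p_\ell\omega}\,\varrho_\ell,$$

$$(\sigma_\ell,\ \varrho_{\ell+1},\ \phi_\ell^t)=\begin{cases}\big(\delta a_\ell,\ \ \delta^2a_\ell/400,\ \ 1\big)&\ell\text{ even},\\[2pt] \big(\nu Ta_\ell/2,\ \ \delta s^2a_\ell/10,\ \ e^{\mathrm i\nu t}\big)&\ell\text{ odd}.\end{cases}$$

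Identify $\mathbb R^{2K+1}$ with $\mathbb R\times\mathbb C^K$. Call the real coordinate the *tag*, and denote the complex blocks by $x_{[0]},\dots,x_{[K-1]}$. For $i\in V_q$, let

$$f_i(x)=\frac\mu2|x|^2+\frac{L-\mu}2\sum_\ell\big(|x_{[\ell]}|-r_{q,\ell}\big)_+^2,$$

where $r_{q,\ell}$ is the radius in the table. Assumption 1 holds, and every $f_i$ is minimized at $x^\star=0$.

Initialize $x^0=z^0=0$. The tag of $h_i^0$ is $-1$ on $V_1$ and $+1$ on $V_4$. All other entries of $h^0$ are zero.

The quantizer is the identity except on the following inputs. Suppose that the tag of $v$ equals $(-1)^\ell(1-\alpha)^{\ell T+t-1}$ for some $0\le\ell<K$ and $1\le t\le T$, and that $|v|\ge\varrho_\ell$. Then $\mathcal Q$ adds

$$a_\ell\,\phi_\ell^t\,(1-B/p_\ell),\qquad B\sim\mathrm{Bernoulli}(p_\ell),$$

to block $\ell$. This error is centered, and its variance is at most $a_\ell^2/p_\ell\le\omega|v|^2$. So Assumption 2 holds.

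The tag of $x$ stays zero, and that of $h$ is multiplied by $1-\alpha$ in each iteration. Hence, during stage $\ell$, only its senders produce errors, and only in block $\ell$.

**Typical stages.** Draw the Bernoulli variables of all potential calls in advance, and call an outcome $B=1$ a *jump*. For a class $V_q$ adjacent to the senders, let $J_q(t)$ count the jumps in messages to $V_q$ during the first $t$ iterations of the stage. Call the stage *typical* if, for both adjacent classes,

$$\max_{t\le T}\big|J_q(t)-\delta n_qt/T\big|\le\delta n_qs^{-1/4}.\tag{17}$$

We have $\mathbb EJ_q(T)=\delta n_q\ge\delta s$. The Chernoff bound, combined with Doob's maximal inequality, shows that a stage is atypical with probability at most

$$4e^{-\delta\sqrt s/3}\le\min\{1/2,\ e^{-\sqrt s/C}\}.$$

These events are independent across stages.

**Lemma 11 (One stage).** *Suppose that stage $\ell$ is typical and that $|e_i^k|\ge\varrho_\ell$ for all its senders throughout the stage. Then, for every target $i$ and every iteration $k$ of stage $\ell+1$,*

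$$|x_i^{k+1}|\ge2\varrho_{\ell+1},\qquad |e_i^k|\ge\varrho_{\ell+1}.$$

*Proof.* We work in block $\ell$, drop the index $\ell$, and count time from $\ell T$. Let $y=\eta z$, let $\bar x_q$ be the mean over $V_q$, and let $\Pi_q$ be the projection onto the disc of radius $r_q$. For $i\in V_q$, the algorithm reads

$$\begin{aligned}x_i^{t+1}&=\gamma\,\Pi_q(x_i^t)+y_i^t,\\ y_i^t-y_i^{t-1}&=\beta\big(n_{q-1}\bar x_{q-1}^t+n_{q+1}\bar x_{q+1}^t-d_qx_i^t\big)+\psi_i^t.\end{aligned}\tag{18}$$

Here $x^0=y^0=0$, and the noise $\psi_i=\beta\sum_j(\xi_{ji}-\xi_{ij})$ vanishes for $t>T$. As long as node $i$ stays in its disc,

$$x_i=\mathcal G_{\beta d_q}\big(\beta n_{q-1}\bar x_{q-1}+\beta n_{q+1}\bar x_{q+1}+\psi_i\big).\tag{19}$$

*Step 1: classes of finite radius.* Exactly one class of size $s$ has infinite radius: $V_3$ in even stages and $V_1$ in odd stages. Let $X$ be the maximum of $\sigma$ and of $\|\bar x_q\|_\infty$ over the other four classes. The exceptional class receives no noise. By (19) and Lemma 10(1), its mean is $O(\Gamma X)$.

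By (17), $J_q(T)\le2\delta n_q$. So the errors sent to an adjacent class $V_q$ have total modulus at most

$$a\big(n_*n_qT+2\delta n_q/p\big)=3aTn_*n_q.$$

It follows that in every class the average of $\|\psi_i\|_1$ is at most $3\beta d_qTa$.

For a class of finite radius, let $Y_q$ be the average of $\mathrm{TV}(y_i)$. Equation (18) gives $|x_i^t|\le r_q+\mathrm{TV}(y_i)$, and therefore

$$Y_q\le2\beta T\big(n_{q-1}\|\bar x_{q-1}\|_\infty+n_{q+1}\|\bar x_{q+1}\|_\infty+d_qr_q+d_qY_q\big)+3\beta d_qTa .$$

By (15) and $a\le\sigma/\delta$, this implies $Y_q=o(X)$. Thus

$$\mathrm{TV}(\bar x_q)=o(X)\ \text{ if }r_q=0,\qquad \|\bar x_{\rm rec}\|_\infty\le2\sigma+o(X),\tag{20}$$

where $\bar x_{\rm rec}$ is the mean over the receivers.

Let $u$ be the right side of (19) for a receiver that sees no jump. For such a node, $\psi_i=\beta n_*a\phi\,\mathbf 1_{[1,T]}$. If $\|u\|_\infty\le2\sigma$, induction on $t$ shows that all receivers without jumps follow $u$ exactly. They form a fraction at least $1-2\delta$ of their class. Bounding the remaining receivers by $2\sigma+\mathrm{TV}(y_i)$ gives

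$$\|u\|_\infty\le2\sigma\quad\Longrightarrow\quad\|\bar x_{\rm rec}-u\|_\infty\le8\delta\sigma+o(X).\tag{21}$$

*Step 2: even stages.* Let $b=\beta(4m-s)$ and $b'=5\beta m$. Then $\bar x_3=b\,\mathcal G_b\tilde x$, where

$$\tilde x=\frac{m\bar x_2+n_4\bar x_4}{4m-s}=\tfrac14\bar x_2+\tfrac34\bar x_4+o(X).$$

By (16) and Lemma 10(1),

$$\begin{aligned}\beta s\,\mathcal G_0\bar x_3&=\beta s(\mathcal G_0-\mathcal G_b)\tilde x=\beta s\,\mathcal G_0\tilde x+o(X),\\ \beta s\,\mathcal G_{b'}\bar x_3&=\frac{\beta s\,b}{b'-b}(\mathcal G_b-\mathcal G_{b'})\tilde x=o(X).\end{aligned}\tag{22}$$

The senders also pass noise to $V_5$. Its class mean $\bar\psi_5$ satisfies $\|\bar\psi_5\|_1\le3\beta sTa$, so $\mathcal G_{b'}\bar\psi_5=o(\sigma)$. By (17), its partial sums have modulus at most $\beta sTa\,s^{-1/4}$. The increments of $g_0$ lie in $[0,1]$, so summation by parts also gives $\mathcal G_0\bar\psi_5=o(\sigma)$.

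Subtract the equations for $\bar x_4$ and $\bar x_5$. Since $s+n_4+n_5=5m$, and $\bar x_1=o(X)$ by (20), we get

$$\bar x_4-\bar x_5=\mathcal G_{b'}\big(\beta s(\bar x_3-\bar x_1)-\bar\psi_5\big)=o(X).$$

Next average the same two equations with weights $\pi=n_4/(n_4+n_5)=\frac35+o(1)$ and $1-\pi$. The edges between $V_4$ and $V_5$ cancel, leaving

$$\pi\bar x_4+(1-\pi)\bar x_5=\mathcal G_0\Big(\beta s\pi(\bar x_3-\bar x_4)+(1-\pi)\big(\beta s(\bar x_1-\bar x_5)+\bar\psi_5\big)\Big).$$

Together with (22), this yields

$$\bar x_4=\beta s\,\mathcal G_0\big(\tfrac3{20}\bar x_2-\tfrac{11}{20}\bar x_4\big)+o(X).\tag{23}$$

So $\bar x_4$ and $\bar x_5$ are bounded by $2\delta X+o(X)$. With (20), we conclude that $X\le3\sigma$ and $\bar x_4=O(\delta\sigma)$.

Let $u_0=\beta sa\,\mathcal G_0\mathbf 1_{[1,T]}$, so that $0\le u_0\le\frac32\sigma$. The equation for $u$ and (22) give

$$u=u_0+\beta s\,\mathcal G_0(\bar x_1+\bar x_3-2u)=u_0+O(\delta)(\sigma+\|u\|_\infty).$$

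For small $\delta$, this implies $u=u_0+O(\delta\sigma)$ and $\|u\|_\infty\le2\sigma$. By (21), $\bar x_2=u_0+O(\delta\sigma)$. Then (23) becomes

$$\bar x_4=\tfrac3{20}\beta s\,\mathcal G_0u_0+O(\delta^3a).$$

For $t\ge T$, positivity and monotonicity of $g_0$ give

$$\beta s(\mathcal G_0u_0)^t\ge(1-o(1))(\beta s)^2a\sum_{l<T}(T-l)\frac{l^2}2=(1-o(1))\frac{\delta^2a}{24}.$$

Hence $|\bar x_4^t|\ge\delta^2a/200=2\varrho_{\ell+1}$ for $T\le t\le2T$. Also $\|\bar x_4\|_\infty=O(\varrho_{\ell+1})$.

*Step 3: odd stages.* The classes $V_2,\dots,V_5$ all have finite radius, so (20) gives $X\le3\sigma$. Both $V_1$ and $V_5$ have degree $3m$. With $b=3\beta m$,

$$u=\mathcal G_b\big(\beta n_4a\phi\,\mathbf 1_{[1,T]}\big)+\beta n_4\,\mathcal G_b\bar x_4+\beta s\,\mathcal G_b\bar x_1 .$$

The second term is $o(\sigma)$, by Lemma 10(2) and (20). The third is $O(\delta/\Gamma)\cdot O(\Gamma\sigma)=O(\delta\sigma)$. For the first, use Lemma 10(3) and $\beta n_4=(1+o(1))\nu^2$. We obtain

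$$u^t=-\mathrm i\sigma e^{\mathrm i\nu t}\min\{t/T,1\}+O(\delta\sigma).$$

In particular, $\|u\|_\infty\le2\sigma$. By (21), $\bar x_5$ has the same expansion.

Now $\bar x_1=\beta m\,\mathcal G_b(2\bar x_5+\bar x_2)$, where $\bar x_2=o(\sigma)$. Parts (1) and (3) of Lemma 10 give

$$\bar x_1^t=-\frac{\beta mTa}2\,e^{\mathrm i\nu t}\sum_{l<t}\min\{l/T,1\}+O(\delta\Gamma^2a).$$

For $T\le t\le2T$, it follows that

$$|\bar x_1^t|\ge\big(\tfrac14-O(\delta)\big)\Gamma^2a\ge\frac{\delta s^2a}5=2\varrho_{\ell+1}.$$

Also $\|\bar x_1\|_\infty=O(\varrho_{\ell+1})$.

*Step 4: the targets.* In either parity, the targets have identical neighborhoods and see no noise in this block. So each of them equals the class mean. Their $h$-updates are also noiseless in this block, which gives

$$|h_i^t|\le2\alpha T\|x_i\|_\infty=o(\varrho_{\ell+1})\qquad\text{for }t\le2T .$$

Stage $\ell+1$ uses the inputs $x_i^t-h_i^{t-1}$ with $T<t\le2T$, and both claims follow. ∎

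**Proof of Theorem 3.** In stage $0$, the tag alone gives $|e_i^k|\ge(1-\alpha)^T\ge\varrho_0$ for the senders. The targets of each stage are the senders of the next. So Lemma 11 applies inductively as long as the stages are typical.

Since $\sqrt{sn_4}\le\sqrt3\,s^2$, two consecutive stages have gain

$$\frac{\varrho_{\ell+2}}{\varrho_\ell}=\frac{\delta^3s^2}{4000}\cdot\frac{\delta\omega}{T\sqrt{sn_4}}\ge\frac{\delta^4}{7000}\cdot\frac\omega T\ge16$$

for large $C$. Thus $2\varrho_\ell\ge4^\ell$ for even $\ell$. For odd $\ell$ there are $n_4$ senders, and for large $C$,

$$n_4\varrho_\ell^2=\frac{n_4\delta^5\omega}{400^2\,sT}\,\varrho_{\ell-1}^2\ge\varrho_{\ell-1}^2 .$$

Let $\omega\le k\le K$, and choose $\ell$ with $\ell T<k\le(\ell+1)T$. Since $T\le\omega/4$, we have $\ell\ge3k/\omega\ge3$. If stages $0,\dots,\ell-1$ are typical, the preceding bounds give

$$\|x^k\|\ge4^{\ell-1}\ge2^\ell .$$

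This event has probability at least $2^{-\ell}$, so $\mathbb E\|x^k\|^2\ge2^\ell\ge2^{k/\omega}$. A union bound over the stages gives the last assertion. ∎

**Proof of Corollary 4.** Suppose first that $\theta\ge C\mu/(\omega\Delta^{1/3})$. Then Theorem 3 applies with $L=\omega\mu$, and no number of iterations suffices uniformly in the dimension.

Otherwise, take $f_i=\frac L2|x|^2$ and the identity quantizer. Then $x^{k+1}=z^k/L$ and $z^{k+1}=(I-\theta W/L)z^k$. Starting from an eigenvector for $\lambda$, the method needs $\Omega(\frac L{\theta\lambda}\log\frac1\epsilon)$ iterations. Finally,

$$\frac L{\theta\lambda}\ge\frac{\kappa\omega\Delta^{1/3}\rho_\infty}C=\frac{\kappa\omega\rho^{1/3}\rho_\infty^{2/3}}C .\qquad∎$$

### A.3 Option B$^+$

**Proof of Theorem 5.** Write $\hat x=x-x^\star$, $\hat h=h-x^\star$ and $\hat z=z-z^\star$. Since $\sum_ic_i=0$, the vector $\hat z^k$ sums to zero. Put

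$$b_0=1-\frac1{4\kappa},\qquad b_i=1+\eta c_i=b_0+\eta\theta\ell_i .$$

*Primal step.* The update gives

$$\big|b_i\hat x_i^{k+1}-\eta\hat z_i^k\big|^2=\big|\hat x_i^k-\eta(\nabla f_i(x_i^k)-\nabla f_i(x^\star))\big|^2\le(1-\tfrac1\kappa)|\hat x_i^k|^2 .$$

Multiply by $\theta/(\eta b_i)$ and sum over $i$. Using $b_i\ge b_0$ and $1-\frac1\kappa\le(1-\frac1{2\kappa})b_0^2$, we get

$$\begin{aligned}-2\theta\langle\hat x^{k+1},\hat z^k\rangle\le{}&\theta Lb_0\Big((1-\tfrac1{2\kappa})\|\hat x^k\|^2-\|\hat x^{k+1}\|^2\Big)\\&-\theta^2\sum_i\ell_i|\hat x_i^{k+1}|^2-\sum_i\frac{\eta\theta}{b_i}|\hat z_i^k|^2 .\end{aligned}$$

*Dual step.* Lemma 6 and the bound $\|u\|_W^2\le2\sum_iW_{ii}|u_i|^2$ give

$$\begin{aligned}\mathbb E_k\|\hat z^{k+1}\|_{W^\dagger}^2\le{}&\|\hat z^k\|_{W^\dagger}^2-2\theta\langle\hat x^{k+1},\hat z^k\rangle\\&+2\theta^2\sum_i\Big((W_{ii}+\omega t_i)|\hat x_i^{k+1}|^2+\omega t_i|\hat h_i^k|^2\Big).\end{aligned}$$

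*Reference step.* Since $\alpha(1+\omega)=1$,

$$\mathbb E_k|\hat h_i^{k+1}|^2\le|\hat h_i^k|^2+2\alpha\langle\hat h_i^k,e_i^k\rangle+\alpha|e_i^k|^2=(1-\alpha)|\hat h_i^k|^2+\alpha|\hat x_i^{k+1}|^2 .$$

Combine the three estimates, giving the last one weight $4\theta^2\omega t_i/\alpha$. The remaining coefficient of $|\hat x_i^{k+1}|^2$ is $\theta^2(2W_{ii}+6\omega t_i-\ell_i)=0$. Therefore

$$\begin{aligned}\mathbb E_k\Phi^{k+1}\le{}&\|\hat z^k\|_{W^\dagger}^2-\sum_i\frac{\eta\theta}{b_i}|\hat z_i^k|^2+(1-\tfrac1{2\kappa})\theta Lb_0\|\hat x^k\|^2\\&+(1-\tfrac\alpha2)\frac{4\theta^2\omega}\alpha\sum_it_i|\hat h_i^k|^2 .\end{aligned}\tag{24}$$

It remains to show that the large values of $b_i$ at hubs do not slow the dual contraction. Let $u=W^\dagger\hat z^k$, so that $\|u\|^2\le\|u\|_W^2/\lambda$. Inequality (7) with $M=W^\dagger$ and $\tau=\lambda$ gives $\sum_it_i|u_i|^2\le7\rho_\infty\|u\|_W^2$.

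We have $b_i/(\eta\theta)\le4\kappa\bar\ell+\ell_i$ and $\bar\ell/\lambda=2\bar\rho+12\omega\bar\rho_\infty$. Hence

$$\sum_i\frac{b_i}{\eta\theta}|u_i|^2\le\Big(\frac{4\kappa\bar\ell}\lambda+2\rho+42\,\omega\rho_\infty\Big)\|u\|_W^2=P\,\|\hat z^k\|_{W^\dagger}^2 .$$

Applying Cauchy–Schwarz to $\|\hat z^k\|_{W^\dagger}^2=\langle\hat z^k,u\rangle$ now yields

$$\sum_i\frac{\eta\theta}{b_i}|\hat z_i^k|^2\ge\frac1P\|\hat z^k\|_{W^\dagger}^2 .$$

Finally, $\operatorname{tr}W\ge(n-1)\lambda$ implies $\bar\rho\ge1/2$, so $P\ge2\kappa$. Substituting these bounds in (24) proves the theorem. ∎
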